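# How Much Re-identification Risk Can Partial Information Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Carey et al. measure re-identification risk in two ways: by identifying one random user, and by matching a shuffled list of all users. They give an example in which matching is 7/6 times as accurate. We determine, up to absolute constants, how large this factor can be in their partial-information setting, over arbitrary priors that may correlate the users. With $n$ users and $m$ possible representations it is $\Theta(\min\{m,\sqrt{n+m},n\})$. If the attacker holds $t$ labelled samples of each user, and $t\le\min\{n,m\}^{1/12}$, it is $\Theta(G)$, where

$$G=\min\Big\{m,\ \min_{0\le j\le t}\max\Big(n,\ m^j\big/\tbinom tj\Big)^{1/(j+1)}\Big\}.$$

For every $t$, the largest ratio between full-information and partial-information random-user accuracy is also $\Theta(G)$. As an application, we construct correlated populations for the Topics API that the random-user experiment asymptotically cannot distinguish from an independent population. For a suitable number of epochs, random-user accuracy tends to 0, while a computationally unbounded attacker who knows the prior matches almost everyone.

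## 1 Introduction

Personalization services pass short, randomized descriptions of their users to other parties. Carey et al. [1] proposed a framework for asking whether such a description identifies its owner. In their partial-information setting, the attacker first collects one labelled sample from each user, for instance on a website where users log in. It then tries to recognize fresh samples on a second site.

**One user or all users.** The random-user experiment gives the attacker one fresh sample. This is the experiment that [1] uses to evaluate the Topics API. A real site, however, sees samples from many visitors, as in the matching experiment. Lemma 5 of [1] shows that matching can raise accuracy from 3/4 to 7/8. We ask how far that example can be improved. The answer decides whether a small random-user accuracy is a guarantee against matching.

Over general priors, it is a weak guarantee. When $m\le\sqrt n$, random-user accuracy can be at most $9/n$ while matching accuracy is $\Omega(m/n)$, the largest order possible with $m$ representations.

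**More sites.** We also let $t$ colluding sites pool their labelled samples. The worst-case factor is then described by

$$G=G(n,m,t)=\min\Big\{m,\ \min_{0\le j\le t}\max\Big(n,\ m^j\big/\tbinom tj\Big)^{1/(j+1)}\Big\}.\tag{1}$$

For fixed $t$, this is a staircase in $m$, with plateaus at $n^{1/(t+1)},\dots,n^{1/2},n$. Its orders for one and two sites are as follows.

| Range of $m$ | up to $n^{1/3}$ | $n^{1/3}$ to $n^{1/2}$ | $n^{1/2}$ to $n^{3/4}$ | $n^{3/4}$ to $n$ | $n$ to $n^2$ | above $n^2$ |
|---|---|---|---|---|---|---|
| $t=1$ | $m$ | $m$ | $n^{1/2}$ | $n^{1/2}$ | $m^{1/2}$ | $n$ |
| $t=2$ | $m$ | $n^{1/3}$ | $m^{2/3}$ | $n^{1/2}$ | $m^{1/2}$ | $n$ |

### 1.1 Main contributions

- For all $n,m,t$, the largest ratio of full-information to partial-information random-user accuracy is $\Theta(G)$. A plurality vote, which needs no knowledge of the prior, guarantees this ratio (Theorem 1).
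- For $t\le\min\{n,m\}^{1/12}$, the largest ratio of matching to random-user accuracy is also $\Theta(G)$, although both attackers have the same prior and the same labelled samples (Theorem 2). This range always includes the case $t=1$ of [1].
- For the Topics API, we give correlated populations that asymptotically look independent in the random-user experiment, yet can be matched almost completely (Theorem 3). With uniformly distributed top sets, they can be matched in about 6.5 times fewer epochs than the independent population requires. No population improves on this factor asymptotically.

Our matching attacks use the prior, and we place no limit on their running time.

## 2 Related Work

**Leakage from samples.** Full-information accuracy is a normalization of maximal leakage. Issa, Wagner and Kamath [2] bound the number of samples needed to estimate that leakage, and Romanelli et al. [3] estimate leakage by training attacks. Jiao et al. [4] compare estimating a Bayes error with attaining it, and Adibi and Krysta [5] settle the sample complexity of min-entropy. These works seek small estimation error. Theorem 1 gives the multiplicative loss of the best attack at every sample size, including sizes at which estimation is impossible. Bleakley and Ramdas [6] show how to beat chance with one example per class.

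**Joint and separate decisions.** The compound decision literature compares rules that see a whole shuffled sample with rules that see one coordinate [7, 8, 9]. The oracles compared there know the distributions. Su, Cheng and Wang [10] analyze the identification of one user's message after shuffling. Mutual-information thresholds for matching independent records appear in [11], with a multi-view counterpart in [12]. Takbiri et al. [13] show that dependence between users helps statistical matching. For the ratio studied here, the only earlier separation we know of is the factor 7/6 in [1].

**Tools.** The optimality of plurality in Lemma 1 is the classical selection principle of Bahadur and Goodman [14]. Lemma 3 uses the random-order entropy argument of Radhakrishnan [15], in the weighted form developed in [16, 17]. Lemma 4 is the standard combination of soft covering and random coding behind wiretap codes [18, 19]. The idea that a few extra observations can unlock a secret is familiar from secret sharing [20]. Our contribution is the formula (1), the constructions that attain it, and the application to Topics.

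## 3 Model

We use the model of [1], with $t$ labelled samples in place of one. Logarithms are natural, $c,C$ denote positive absolute constants, and $\nu=\min\{n,m\}$.

**Representations.** A representation matrix $\mathbf P$ is a row-stochastic matrix with rows indexed by $[n]$ and columns by a set $\mathcal O$ of size $m$. It is drawn from a prior $\mathcal D$. Given $\mathbf P$, all samples are independent, and those of user $i$ have law $\mathbf P[i,:]$. We write $\|\mathbf P\|_{\infty,1}=\sum_o\max_i\mathbf P[i,o]$.

**Attack model.** A full-information attacker knows $\mathbf P$. A partial-information attacker knows $\mathcal D$ and a table $W$ of $t$ labelled samples from each user.

In the random-user experiment, $I$ is uniform in $[n]$, and the attacker guesses $I$ from $O\sim\mathbf P[I,:]$. In the matching experiment, $\pi$ is a uniform permutation. The attacker sees $O_k\sim\mathbf P[\pi(k),:]$ for all $k$ and guesses every $\pi(k)$. As in [1], the guesses need not be distinct.

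**Success metrics.** A *score* is $n$ times an expected accuracy, so blind guessing scores 1. By Corollary 1 and the argument of Lemma 2 in [1], the optimal random-user scores with full and partial information are

$$\mathsf F=\mathbb E\|\mathbf P\|_{\infty,1},\qquad \mathsf R_t=\mathbb E\big\|\mathbb E[\mathbf P\mid W]\big\|_{\infty,1}.$$

Let $\mathsf M_t$ be the optimal partial-information matching score, that is, the expected number of correct guesses. Lemmas 3 and 4 of [1] show that no matching score exceeds $m$, and that applying a random-user rule at every position preserves its score. Hence

$$1\le\mathsf R_t\le\mathsf M_t\le\nu,\qquad \mathsf R_t\le\mathsf F\le\nu.$$

The term $j=0$ in (1) equals $n$, so $G\le\nu$. Since $\binom tj\le t^j$, each term with $j\ge1$ is at least $\sqrt{m/t}$. It is also at least $n^{1/(t+1)}$. Thus

$$G=\nu\qquad\text{or}\qquad G\ge\max\big\{\sqrt{m/t},\ n^{1/(t+1)}\big\}.\tag{2}$$

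## 4 Random-user Accuracy with Partial Information

On seeing $o$, the *plurality attack* names a user who produced $o$ most often in $W$, breaking ties uniformly. Let $\Gamma(\mathbf P)$ be its score for a fixed $\mathbf P$, averaged over $W$. Then $\mathbb E\,\Gamma(\mathbf P)\le\mathsf R_t$.

**Theorem 1.** *Let $n,m,t\ge1$.*

*(a) Every $\mathbf P$ satisfies $\|\mathbf P\|_{\infty,1}\le44\,G\,\Gamma(\mathbf P)$. In particular, $\mathsf F\le44\,G\,\mathsf R_t$ for every prior.*

*(b) Some prior has $\mathsf R_t\le7$ and $\mathsf F\ge G/21$.*

### 4.1 The plurality attack

Fix a nonzero column with entries $p_1,\dots,p_n$, maximum $a$ and sum $w$. Its counts $X_i\sim\mathrm{Bin}(t,p_i)$ in $W$ are independent. The *gain* of a rule that selects $\hat I$ from these counts is $\mathbb E\,p_{\hat I}$. Let $\gamma$ be the gain of plurality. We add a subscript $o$ when the column varies, so that $\Gamma=\sum_o\gamma_o$ and $\sum_ow_o=n$.

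**Lemma 1.** *Let $1\le k\le t$ and $\tau_i=\mathbb P(X_i\ge k)$. Then*

$$\gamma\ge\frac wn,\qquad \gamma\ge\frac{t\sum_ip_i^2}{1+tw},\qquad \gamma\ge\frac{\sum_ip_i\tau_i}{1+\sum_i\tau_i}.$$

*In particular, $\Gamma\ge1$.*

*Proof.* We first check that plurality is optimal among rules that treat users symmetrically. The gain of such a rule is unchanged if the entries $p_i$ are randomly permuted, so assume that they are. Put $f(u,x)=u^x(1-u)^{t-x}$. If $u\ge v$ and $x\ge y$, then $f(u,x)f(v,y)\ge f(v,x)f(u,y)$. Pair each arrangement with the one that swaps two given users. The inequality shows that the posterior mean of a user's entry is monotone in that user's count. Plurality is therefore a Bayes rule.

It remains to exhibit three symmetric rules. Uniform guessing has gain $w/n$.

Next, choose a uniformly random occurrence of the symbol in $W$ and name its owner. By Jensen's inequality, each of the $t$ samples of user $i$ is chosen with probability at least $p_i/(1+tw)$.

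Finally, choose uniformly among users with $X_i\ge k$. Again by Jensen's inequality, user $i$ is chosen with probability at least $\tau_i/(1+\sum_l\tau_l)$. The last two rules guess uniformly when they have no candidate. ∎

**Lemma 2.** *For $1\le j\le t$,*

$$a\le12e\,\gamma^{j/(j+1)}w^{1/(j+1)}+4e\Big(\gamma\big/\tbinom tj\Big)^{1/(j+1)}.$$

*Proof.* Set

$$k=\max\{j,\lfloor ta\rfloor\},\qquad \tau=\mathbb P(\mathrm{Bin}(t,a)\ge k),\qquad b=\frac a{4e}\Big(\frac aw\Big)^{1/j}\le\frac a{4e}.$$

If $p_i\le b$, then $\tau_i\le\binom tkp_i^k\le(p_i/b)(etb/k)^k$. We claim that

$$(etb/k)^k\le\tau\,(4eb/a)^j=\tau a/w.\tag{3}$$

Suppose first that $ta\ge j$. Then $k=\lfloor ta\rfloor\ge ta/2$. Also $\tau\ge1/2$, because a binomial median is at least the floor of the mean [21]. The left side of (3) is at most $(2eb/a)^k\le(2eb/a)^j$, which proves (3).

If $ta<j$, then $k=j$. Take $j$ disjoint batches of $\lfloor t/j\rfloor$ trials. Each contains a success with probability at least $ta/(4j)$. Hence $\tau\ge(ta/4j)^j$, which again proves (3).

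Let $S=\sum_ip_i\tau_i\ge a\tau$. By (3), users with $p_i\le b$ contribute at most $a\tau/b\le S/b$ to $\sum_i\tau_i$. The other users also contribute at most $S/b$. Lemma 1 gives

$$\gamma\ge\frac S{1+2S/b}\ge\frac13\min\{S,b\}.$$

If $b\le S$, then $b\le3\gamma$, and $a$ is at most the first term in the statement. If $S<b$, then $\tau<1/2$, so we are in the case $ta<j$. Then

$$3\gamma\ge a\tau\ge a^{j+1}\tbinom tj(4e)^{-j},$$

and $a$ is at most the second term. ∎

*Proof of Theorem 1(a).* Sum Lemma 2 over the columns and apply Hölder's inequality:

$$\|\mathbf P\|_{\infty,1}\le12e\,\Gamma^{j/(j+1)}n^{1/(j+1)}+4e\,\Gamma^{1/(j+1)}\Big(m^j\big/\tbinom tj\Big)^{1/(j+1)}.$$

Since $\Gamma\ge1$ and $16e<44$, this handles each term of (1) with $j\ge1$. The terms $m$ and $n$ follow from $\|\mathbf P\|_{\infty,1}\le\nu$. ∎

### 4.2 A prior that attains the bound

If $G<8$, a matrix with identical rows proves Theorem 1(b). Assume $G\ge8$ and put

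$$\rho=\lfloor G/4\rfloor,\qquad h=\lfloor n/(2\rho)\rfloor,\qquad s=\lfloor m/(2\rho)\rfloor,\qquad d=\lfloor\nu/8\rfloor.$$

Then $\rho\ge\max\{2,G/8\}$, $h\rho\ge n/4$, $s\rho\ge m/4$ and $d\ge\nu/16$. The prior $\mathcal D_0$ has two kinds of users.

**Targets.** There are $\rho$ groups of $h$ targets, whose symbols lie in $[s]\times[\rho]$. For each group $g$ and each $x\in[s]$, independently draw $\theta_{g,x}$. It is empty with probability $1/2$. Otherwise it is a uniform pair $(i,y)$, with $i$ in group $g$ and $y\in[\rho]$.

To produce a sample, target $i$ of group $g$ draws a uniform $x\in[s]$. If $\theta_{g,x}=(i,y)$ for some $y$, it outputs $(x,y)$, and we call the sample *forced*. Otherwise it outputs $x$ with a uniform second coordinate.

**Carriers.** The remaining $n_1\ge n/2$ users share a single row on $2d+1$ further symbols. The row depends on independent uniform bits $\beta_1,\dots,\beta_d$. For each $z\in[d]$, a carrier outputs $\langle z,\beta_z\rangle$ with probability $\kappa=1/(2tn_1)$. With the remaining probability it outputs $\bot$. The carriers will matter in Section 5.

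In total we use $s\rho+2d+1\le m$ symbols.

*Proof of Theorem 1(b).* The column of $(x,y)$ has maximum $1/s$ if some $\theta_{g,x}$ has second coordinate $y$. This happens with probability $1-(1-\frac1{2\rho})^\rho>0.39$. Thus $\mathsf F\ge0.39\rho\ge G/21$.

To bound $\mathsf R_t$, define $j\ge1$ by $\rho^j\le n<\rho^{j+1}$. We claim that

$$\rho\,\mathbb P\big(\mathrm{Bin}(t,1/s)\ge j\big)\le1/4.\tag{4}$$

This is immediate if $j>t$. Otherwise, $4\rho\le G$ and $(4\rho)^{j+1}>n$, so (1) implies $(4\rho)^{j+1}\le m^j/\binom tj$. The left side of (4) is then at most $\rho\binom tj(4\rho/m)^j\le1/4$.

Let $X_{ix}$ count the samples of target $i$ in $W$ with first coordinate $x$. It has law $\mathrm{Bin}(t,1/s)$ and is independent of the parameters. The likelihood of the targets' samples is proportional to $\prod_{g,x}\Lambda_{g,x}(\theta_{g,x})$, where

$$\Lambda_{g,x}(\text{empty})=1,\qquad \Lambda_{g,x}(i,y)=\rho^{X_{ix}}\,\mathbb 1\{\text{all these }X_{ix}\text{ samples equal }(x,y)\}.$$

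The posterior therefore factorizes. Comparing $(i,y)$ with the empty value gives

$$\mathbb P(\theta_{g,x}=(i,y)\mid W)\le\frac{\rho^{X_{ix}}}{h\rho}\le\frac{4\rho^{X_{ix}}}n.$$

Writing $g(i)$ for the group of target $i$, we obtain

$$\max_i\mathbb E\big[\mathbf P[i,(x,y)]\mid W\big]\le\frac1{s\rho}+\frac{4\rho^{j-1}}{sn}+\frac1s\sum_i\mathbb 1\{X_{ix}\ge j\}\,\mathbb P(\theta_{g(i),x}=(i,y)\mid W).$$

The sum over targets has expectation $\frac12\mathbb P(\mathrm{Bin}(t,1/s)\ge j)$. By (4), the $s\rho$ target columns contribute at most $1+4+1/8$ to $\mathsf R_t$. The carrier columns contribute exactly 1, because all carriers have the same row. ∎

## 5 Matching Accuracy with Partial Information

We now show that the unlabelled samples of the other users can be worth as much, in the worst case, as knowing $\mathbf P$.

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following hold.*

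*(a) Every prior satisfies $\mathsf M_t\le C(G+\ln n)\mathsf R_t$. If $t\le\nu^{1/12}$, then $\mathsf M_t\le C\,G\,\mathsf R_t$.*

*(b) If $t\le\nu^{1/12}$, some prior has $\mathsf R_t\le9$ and $\mathsf M_t\ge cG$.*

### 5.1 An upper bound

Fix $\mathbf P$ and let $q_o(i)=\mathbf P[i,o]/w_o$. The function $\chi(x)=x\ln(e/x)$ is increasing on $[0,1]$ and satisfies

$$\chi(x)\le1,\qquad\chi(x)\le2\sqrt x,\qquad\chi(x)\le x\ln(en)+1/n.\tag{5}$$

**Lemma 3.** *Every matching rule, even one that knows $\mathbf P$, has score at most*

$$e^3\Big(\|\mathbf P\|_{\infty,1}+\sum_{i,o}\mathbf P[i,o]\,\chi(q_o(i))\Big).$$

*In particular, its accuracy is at most $3e^3\sqrt{\|\mathbf P\|_{\infty,1}/n}$.*

*Proof.* Let $\mu_k(i)=\mathbb P(\pi(k)=i\mid O_{1:n})$. Put $\xi=\mu_1(\pi(1))$ and $Q=q_{O_1}(\pi(1))$. Subadditivity of entropy gives

$$H(\pi\mid O_{1:n})\ge\ln n!+nH(O_1\mid\pi(1))-nH(O_1)\ge n\,\mathbb E\ln(1/Q)-n.$$

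For an upper bound, give the positions independent uniform times $U_k\in[0,1]$, and reveal their labels in decreasing order of time. Predict $\pi(k)$ by $\mu_k$ conditioned on the users not yet revealed. Entropy is at most cross-entropy, so

$$H(\pi\mid O_{1:n})\le\sum_k\mathbb E\ln\frac{\sum_{l:\,U_l\le U_k}\mu_k(\pi(l))}{\mu_k(\pi(k))}.$$

Condition on $\pi$, $O_{1:n}$ and $U_k=u$, and write $x=\mu_k(\pi(k))$. The numerator has mean $x+u(1-x)$, and

$$\int_0^1\ln(x+u(1-x))\,du=-1+\frac{x\ln(1/x)}{1-x}\le-1+\chi(x),$$

with the fraction read as 1 at $x=1$. By Jensen's inequality and the symmetry of positions,

$$H(\pi\mid O_{1:n})\le n\,\mathbb E\big[\ln(1/\xi)-1+\chi(\xi)\big].$$

Combining the two entropy bounds with $\mathbb E[Q/\xi]\le1$ yields

$$\mathbb E\big[\ln(\xi/Q)-1+Q/\xi\big]\le\mathbb E\chi(\xi).$$

Let $\mathcal E=\{\xi>e^3Q\}$. The expression in brackets is nonnegative, and is at least 2 on $\mathcal E$. Outside $\mathcal E$ we have $\chi(\xi)\le e^3\chi(Q)$. Hence $2\mathbb P(\mathcal E)\le\mathbb P(\mathcal E)+e^3\mathbb E\chi(Q)$.

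For any guess $\hat I$ at position 1, it follows that

$$\mathbb P(\hat I=\pi(1))\le\mathbb P(\mathcal E)+\mathbb E\big[\mu_1(\hat I)\,\mathbb 1\{\mu_1(\hat I)\le e^3q_{O_1}(\hat I)\}\big]\le e^3\,\mathbb E\chi(Q)+\frac{e^3}n\|\mathbf P\|_{\infty,1}.$$

The same bound holds at every position, which proves the first claim. For the second, use (5) and $\mathbb EQ\le\|\mathbf P\|_{\infty,1}/n\le1$. ∎

*Proof of Theorem 2(a).* Given $\mathbf P$, the table $W$ is only a source of independent randomness for the matching rule, so Lemma 3 applies. Put $E_o=\sum_i\mathbf P[i,o]\chi(q_o(i))$ and $v_o=\sum_i\mathbf P[i,o]^2$.

If $tw_o\ge1$, then (5) and Lemma 1 give

$$E_o\le\ln(en)\,v_o/w_o+w_o/n\le3\ln(en)\,\gamma_o.$$

If $tw_o<1$, then (5), Cauchy–Schwarz and Lemma 1 give $E_o\le2\sqrt{v_o}\le3\sqrt{\gamma_o/t}$.

Sum over the columns and use $\sum_o\sqrt{\gamma_o}\le\sqrt{m\Gamma}\le\sqrt m\,\Gamma$. Together with Theorem 1(a), and after averaging over $\mathbf P$, this gives

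$$\mathsf M_t\le e^3\big(44G+3\ln(en)+3\sqrt{m/t}\big)\mathsf R_t.$$

If $G=\nu$, both claims follow from $\mathsf M_t\le\nu$. Otherwise (2) gives $\sqrt{m/t}\le G$, proving the first claim. If also $t\le\nu^{1/12}$, then $G\ge\sqrt{\nu/t}\ge t^2$. By (2), $\ln n\le(t+1)\ln G\le2G$, which proves the second. ∎

### 5.2 A prior that the shuffled list unlocks

We will replace $\mathcal D_0$ by the uniform distribution on a random list of its parameter values. The list is long enough that the random-user experiment does not detect the change. It is short enough that the additional carrier bits seen during matching identify the true entry.

For finite random variables $\theta$ and $Y$, define the information density

$$\imath_Y=\ln\frac{\mathbb P(Y\mid\theta)}{\mathbb P(Y)},$$

where probabilities are evaluated at the realized values. We use two elementary facts. First, $\mathbb Ee^{-\imath_Y}\le1$. Second, if $V$ takes at most $k$ values given $Y$, then

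$$\mathbb P\big(\imath_{(Y,V)}>\imath_Y+x\big)\le ke^{-x}.\tag{6}$$

Indeed, the increase is at most $\ln(1/\mathbb P(V\mid Y))$.

**Lemma 4.** *Let $Y$ and $Z$ be generated from $\theta$ by fixed channels. Suppose that $u,\Delta\ge0$ and*

$$\mathbb P(\imath_Y>u)\le\delta,\qquad\mathbb P(\imath_Z\le u+2\Delta)\le\delta.$$

*Draw $L=\lceil e^{u+\Delta}\rceil$ independent copies of $\theta$, and let the new prior choose a uniform entry of this list. On average over the list:*

*(i) the law of $Y$ changes by at most $\delta+e^{-\Delta/2}$ in total variation;*

*(ii) a decoder that knows the list recovers $\theta$ from $Z$ with error probability at most $\delta+e^{-\Delta}$.*

*Proof.* The new probability of $y$ is $\frac1L\sum_l\mathbb P(y\mid\theta_l)$, with mean $\mathbb P(y)$. The part from terms with $\mathbb P(y\mid\theta_l)\le e^u\mathbb P(y)$ has variance at most $e^u\mathbb P(y)^2/L\le e^{-\Delta}\mathbb P(y)^2$. The means of the remaining parts sum over $y$ to at most $\delta$, so their expected absolute deviations sum to at most $2\delta$. This proves (i).

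For (ii), output an entry with $\mathbb P(Z\mid\theta_l)>e^{u+2\Delta}\mathbb P(Z)$. The true entry fails this test with probability at most $\delta$. Each of the other $L-1\le e^{u+\Delta}$ entries is independent of $Z$, and passes with probability at most $e^{-u-2\Delta}$ by Markov's inequality. ∎

*Proof of Theorem 2(b).* For bounded $\nu$, take identical rows and choose $c$ small. We may therefore let $\nu\to\infty$. All estimates below are uniform in the other parameters.

**Reducing the parameters.** If $n>m^{t+1}$, use $m^{t+1}$ users in the construction, and afterwards add users who always output $\bot$. This raises $\mathsf R_t$ by at most 1 and does not harm the attack below. If $m>tn^2$, use only $tn^2$ symbols. Neither reduction changes $G$ or $\nu$. By these reductions and (2), we may assume

$$\ln(nm)\le(t+3)\ln\nu\le4\nu^{1/12}\ln\nu,\qquad\rho\ge\nu^{11/24}/8.\tag{7}$$

Let $\theta$ consist of all the parameters $\theta_{g,x}$ and $\beta_z$ of $\mathcal D_0$. Let $Y=(W,I,O)$. Let $Z$ consist of $W$ and the set of symbols $\langle z,\beta_z\rangle$ appearing in $O_{1:n}$. The matching attacker can compute $Z$.

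**The information gap.** Let $V$ count the carrier indices $z$ appearing in $W$, and let $V'$ count those appearing in $Z$. These sets of indices are independent of $\theta$, and each index reveals one bit. Thus

$$\imath_W=\sum_{g=1}^\rho\imath_g+V\ln2,\qquad\imath_Z=\sum_{g=1}^\rho\imath_g+V'\ln2,$$

where $\imath_g$ is the information density of the labelled samples of group $g$. The $\imath_g$ are independent. Moreover,

$$\mathbb E[V'-V]=d(1-\kappa)^{tn_1}\big(1-(1-\kappa)^{n_1}\big)\ge\frac d{8t}.$$

Set $\Delta=d\ln2/(48t)$. Then $\mathbb E\imath_Z\ge\mathbb E\imath_W+6\Delta$ and $\Delta\ge c\nu/t$.

**Concentration.** We have

$$\imath_g=\sum_x\ln\frac{\Lambda_{g,x}(\theta_{g,x})}{\bar\Lambda_{g,x}},$$

where $\bar\Lambda_{g,x}\ge1/2$ is the prior average of $\Lambda_{g,x}$. The term for $x$ vanishes if no sample of the group has first coordinate $x$. If the group has $T$ forced samples, it follows that

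$$\imath_g\le\min\{s,ht\}\ln2+T\ln\rho.$$

Put $\sigma=t\nu\ln\nu/\rho\ge1$. Since $\min\{s,ht\}\le t\nu/\rho$, we get $\imath_g/\sigma\le1+T/t$. Given $\theta$, the count $T$ is a sum of independent indicators with total mean at most $t$, so $\mathbb Ee^{T/t}\le e^{e-1}$. Also $\mathbb Ee^{-\imath_g/\sigma}\le1$ by Jensen's inequality. Therefore $\mathbb Ee^{|\imath_g|/\sigma}\le17$.

Under this moment bound, Bernstein's inequality [22, Theorem 2.8.1] states that, for $0<\epsilon\le1$,

$$\mathbb P\Big(\Big|\sum_g(\imath_g-\mathbb E\imath_g)\Big|>\epsilon\rho\sigma\Big)\le2e^{-c\epsilon^2\rho}.$$

Take $\epsilon=\Delta/(2\rho\sigma)$, which lies between $c/(t^2\ln\nu)$ and 1. By (7), the sum deviates by more than $\Delta/2$ with probability at most $2\exp(-c\nu^{1/8}/\ln^2\nu)=o(1/n)$.

Each of $V,V'$ counts the occupied bins among $d$ bins under independent throws. Such a count deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/d}$, by negative association [23]. For $x=\Delta/2$ this is also $o(1/n)$. Consequently, $\imath_W$ and $\imath_Z$ are within $\Delta$ of their means except with probability $o(1/n)$.

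**Choosing the list.** Appending the independent index $I$ to $W$ does not change the information density. By (6) and (7),

$$\mathbb P(\imath_Y>\imath_W+\Delta)\le me^{-\Delta}=o(1/n).$$

Lemma 4 therefore applies with $u=\mathbb E\imath_W+2\Delta$ and $\delta=o(1/n)$. Also $e^{-\Delta/2}=o(1/n)$. By Markov's inequality, with probability $1-o(1)$ over the list, the change in total variation and the decoding error are both at most $1/n$.

The score $\mathsf F$ of the new prior is always at most $\rho+1$, and its mean over the list is at least $0.39\rho$. It is thus at least $\rho/4$ with probability bounded away from zero. Fix a list with all three properties.

The accuracy of every random-user rule changes by at most $1/n$. Hence $\mathsf R_t\le8$, or at most 9 after restoring the removed users. The matching attacker decodes $\theta$ from $Z$, and applies the optimal full-information random-user rule for the decoded matrix at every position. Decoding errors cost at most 1 in score, so $\mathsf M_t\ge\rho/4-1\ge cG$. ∎

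## 6 Case Study: Correlated Populations in the Topics API

So far we were free to design the representations. We now fix the mechanism and vary only the population.

We use the description of the Topics API in [1]. There are $N>5$ topics, and in each of $r$ epochs a user has a set $S$ of five top topics. A site receives a uniform element of $S$ with probability $1-p$, and otherwise a uniform topic, where $0<p<1$. Given the top sets, all draws are independent. A representation is a sequence of $r$ topics, and $t=1$.

**The independent population.** Fix a law for $S$. Let $\mathcal D_{\rm iid}$ draw top sets from this law independently across users and epochs. Let $A,B$ be the topics that two sites receive from the same $S$. With $\mathrm{MI}$ denoting mutual information, put

$$J=\mathrm{MI}(A;B),\qquad K=\mathrm{MI}(S;B),\qquad K^*=\ln N-H(B\mid S).$$

The number $K^*$ does not depend on the law of $S$. We have $J\le K\le K^*$, and $K=K^*$ when all topics are equally popular.

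An *$\eta$-audit* records $(W,I,O)$, a uniformly chosen set of $\lfloor\eta n\rfloor$ users, and all the top sets of those users. It contains the entire random-user experiment, including the correct answer.

**Theorem 3.** *Fix $N$, $p$ and the law of $S$. Let $n\to\infty$ with $(\ln n)/r\to\lambda\in(0,\infty)$.*

*(a) If $\lambda>J$, then under $\mathcal D_{\rm iid}$ the optimal partial-information accuracy tends to 0 in both experiments.*

*(b) If $J<\lambda<K$, there are $\eta>0$ and priors $\mathcal D_n$ on the top sets whose $\eta$-audits are within $o(1)$ in total variation of those of $\mathcal D_{\rm iid}$. Under $\mathcal D_n$, the optimal partial-information accuracy tends to 0 in the random-user experiment and to 1 in the matching experiment.*

*(c) If $\lambda>K^*$, matching accuracy tends to 0 for every population, even with full information.*

The proof is in Appendix A. Parts (a) and (c) are strong converses of a familiar kind (compare [11]). They are included to locate the limits of part (b).

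For $N=350$, $p=0.05$ and uniform top sets, $J\approx0.85$ bits and $K=K^*\approx5.54$ bits. Asymptotically, the independent population resists matching until about $\log_2n/0.85$ epochs. A population with an indistinguishable audit can be matched once $r$ passes about $\log_2n/5.54$. By part (c), no population can be matched earlier.

## 7 Discussion and Limitations

**Dependence between users.** Our matching constructions correlate the users, which the general model of [1] allows but its Topics analysis assumes away. A polynomial gap requires such correlation. If the rows of $\mathbf P$ are independent, then given $W$ the users' fresh samples are independent with matrix $\mathbb E[\mathbf P\mid W]$. Lemma 3 and (5) then give $\mathsf M_t\le C\ln(en)\,\mathsf R_t$.

**Scope of the Topics result.** Theorem 3 is asymptotic, and does not suggest that real browsing data has the structure we construct. It shows that the independence assumption affects the conclusion, and that the audit defined above cannot verify it. Our decoder searches a very long list, and we make no claim about efficient attacks.

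**Theoretical limitations.** Theorem 2 uses the convention of [1] that guesses may repeat. Requiring a permutation may lead to a different ratio. We have not optimized the constants or the exponent $1/12$. For larger $t$, Theorem 1 and the first bound of Theorem 2(a) still hold, but we do not determine the matching ratio.

## Appendix A. Proof of Theorem 3

Under $\mathcal D_{\rm iid}$, let $\bar P$ be the law of one topic sequence, and let $\bar P(\cdot\mid W_i)$ be the conditional law of a fresh sequence from user $i$. The variable

$$\jmath=\ln\frac{\bar P(O\mid W_I)}{\bar P(O)}$$

is a sum of $r$ bounded i.i.d. terms with mean $J$. We write $o_{\mathbb P}(1)$ for terms that tend to zero in probability.

**Part (a).** For any rule $\varphi$ and any $v$,

$$\mathbb P(\varphi(O)=I,\ \jmath\le v)\le\frac1n\,\mathbb E\sum_{i,o}e^v\bar P(o)\,\mathbb 1\{\varphi(o)=i\}=\frac{e^v}n.$$

For $v=r(J+\lambda)/2$, both $e^v/n$ and $\mathbb P(\jmath>v)$ tend to zero. This proves the random-user claim. Since users are independent, we may apply Lemma 3 to $\mathbb E[\mathbf P\mid W]$ conditionally on $W$. Jensen's inequality then gives $\mathsf M_1/n\le3e^3\sqrt{\mathsf R_1/n}\to0$.

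**Part (c).** Whatever the top sets are, $\ln(N^r\mathbf P[I,O])$ is a sum of $r$ bounded i.i.d. terms with mean $K^*$. Repeat the calculation above with this variable, the uniform law on sequences, and $v=r(K^*+\lambda)/2$. It shows that $\|\mathbf P\|_{\infty,1}/n\to0$ uniformly over populations. Now apply Lemma 3.

**Part (b).** Let $\theta\sim\mathcal D_{\rm iid}$ consist of all top sets. Set $\eta=(K-\lambda)/(24\ln N)$. Let $Y$ be the $\eta$-audit and let $Z=(W,O_{1:n})$.

By the law of large numbers, $\imath_W=nr(K+o_{\mathbb P}(1))$. The user indices in the audit are independent of $(\theta,W)$. Given these indices, the rest of the audit beyond $W$ takes at most $N^{r(1+5\eta n)}$ values. By (6), with probability $1-o(1)$,

$$\imath_Y\le\imath_W+6\eta nr\ln N\le nr\Big(K+\frac{K-\lambda}2\Big)=:u.\tag{8}$$

Next we bound $\imath_Z$ from below. Write

$$\imath_Z=\imath_W+\ln\frac{\mathbb P(O_{1:n}\mid\theta)}{\prod_k\bar P(O_k)}-D,\qquad D=\ln\frac{\mathbb P(O_{1:n}\mid W)}{\prod_k\bar P(O_k)}.$$

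Keeping only the true permutation gives $\mathbb P(O_{1:n}\mid\theta)\ge n^{-n}\prod_k\mathbf P[\pi(k),O_k]$. The middle term is therefore at least $nr(K-\lambda-o_{\mathbb P}(1))$.

We claim that $D/(nr)\to0$ in probability. Expand the relative entropy $\mathbb ED$ by the chain rule over positions. By convexity, the term for position $k$ can only increase if we also condition on $\pi(1),\dots,\pi(k-1)$. The conditional law of $O_k$ is then the average of $\bar P(\cdot\mid W_i)$ over the remaining $\ell=n-k+1$ users. By symmetry, the term is at most

$$\mathbb E\ln\Big(\frac1\ell\sum_{i=1}^{\ell}\frac{\bar P(O\mid W_i)}{\bar P(O)}\Big),\qquad O\sim\bar P(\cdot\mid W_1).$$

Given $(O,W_1)$, each ratio with $i\ne1$ has mean 1. Jensen's inequality bounds the last display by

$$\mathbb E\ln(1+e^{\jmath}/\ell)\le\ln2+\mathbb E|\jmath-rJ|+(rJ-\ln\ell)_+.$$

Summing over $\ell$ and using $J<\lambda$, we get

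$$\mathbb ED\le O(n\sqrt r)+rJe^{rJ}=o(nr).$$

Since $\mathbb Ee^{-D}\le1$, the negative part of $D$ has mean at most 1. The claim follows from Markov's inequality. Hence

$$\imath_Z\ge nr\big(2K-\lambda-o_{\mathbb P}(1)\big).\tag{9}$$

By (8) and (9), Lemma 4 applies with $\Delta=nr(K-\lambda)/8$ and $\delta=o(1)$.

It remains to check that knowing $\theta$ suffices for identification. Put $v=r(K+\lambda)/2$, and name a user $i$ with $\mathbf P[i,O]>e^v\bar P(O)$. Under $\mathcal D_{\rm iid}$, the true user passes this test with probability $1-o(1)$. Some other user passes with probability at most $ne^{-v}=o(1)$. Averaged over the list of Lemma 4, this rule has the same error probability under the new prior.

Thus the change in the law of the audit, the decoding error, and the error of this identification rule have a sum whose mean over the list is $o(1)$. Choose a list for which the sum is $o(1)$, and call its prior $\mathcal D_n$. Decoding $\theta$ from $Z$ and applying the rule at every position gives matching accuracy $1-o(1)$. The audit includes $(W,I,O)$, so part (a) shows that every random-user rule still has accuracy $o(1)$. ∎

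## References

[1] CJ Carey, T. Dick, A. Epasto, A. Javanmard, J. Karlin, S. Kumar, A. Muñoz Medina, V. Mirrokni, G. H. Nunes, S. Vassilvitskii and P. Zhong. Measuring re-identification risk. arXiv:2304.07210, 2023.

[2] I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. arXiv:1807.07878, 2018.

[3] M. Romanelli, K. Chatzikokolakis, C. Palamidessi and P. Piantanida. Estimating g-leakage via machine learning. arXiv:2005.04399, 2020.

[4] J. Jiao, Y. Han, I. Fischer-Hwang and T. Weissman. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203, 2017.

[5] A. Adibi and P. Krysta. Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966, 2026.

[6] K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.

[7] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319, 2008.

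[8] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[9] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

[10] P. Su, H. Cheng and P. Wang. Bayesian advantage of re-identification attack in the shuffle model. arXiv:2511.03213, 2025.

[11] F. Shirani, S. Garg and E. Erkip. A concentration of measure approach to database de-anonymization. *ISIT*, 2019.

[12] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

[13] N. Takbiri, A. Houmansadr, D. L. Goeckel and H. Pishro-Nik. Privacy of dependent users against statistical matching. arXiv:1806.11108, 2018.

[14] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics* 23, 1952.

[15] J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A* 77, 1997.

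[16] B. Cuckler and J. Kahn. Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica* 29, 2009.

[17] N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. *FOCS*, 2019.

[18] A. D. Wyner. The wire-tap channel. *Bell System Technical Journal* 54, 1975.

[19] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory* 52, 2006.

[20] A. Shamir. How to share a secret. *Communications of the ACM* 22, 1979.

[21] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13, 1998.
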